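# Linear Model Estimators under an Infill Asymptotic Domain: Complete Variance Expansions and the Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a curve is sampled more and more densely on a fixed window, the variances of regression estimators level off at positive values. Natoli et al. (2024) found these values for a line with Ornstein-Uhlenbeck errors and asked when sampling should stop. We obtain the asymptotic expansion of the variances to every order in the sample size. It holds for arbitrary smooth regressors and for a class of errors containing the Matérn processes of every smoothness $\nu>0$. The expansion runs in powers of $1/n$ and $n^{-(2\nu+1)}$, with logarithms possible only at certain rational $\nu$. We identify all terms through order $n^{-2}$, and we evaluate the limits for a line under every Matérn covariance. For a line, it follows that returns diminish for all large $n$. As the cost of an observation tends to zero, the optimal sample size is determined to within $1/2+o(1)$.

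## 1. INTRODUCTION

A functional observation is recorded on a bounded window, so a larger sample is necessarily a denser one. This setting is called infill asymptotics (IA) or fixed-domain asymptotics (Cressie 1993; Stein 1999). Regression estimators need not be consistent in it (Morris and Ebey 1984).

Natoli et al. (2024) studied a line on $[0,1]$ with equally spaced observations and Ornstein-Uhlenbeck (OU) errors. They derived the limiting variances and covariance of the generalized least squares estimators. Their tables suggested diminishing returns in $n$, and they left the optimal sample size as an open question.

The limits belong to the continuous-time theory of Grenander (1950) and Parzen (1961); see Bolin and Wallin (2024) for general consistency criteria. Dette, Pepelyshev, and Zhigljavsky (2019) gave the continuous-time estimator explicitly for several smooth processes, including Matérn errors with $\nu=3/2$ and $5/2$. Atas and Bogomolny (2011) solved the underlying integral equation for $|\nu|<1/2$.

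Work on the approach to the limit concerns leading terms or bounds. Sacks and Ylvisaker (1966), Stein (1995), and Ritter (1996) found leading terms when the continuous-time estimator has a regular weight function. For a line with Matérn errors, that condition fails unless $\nu=1/2$. Karvonen, Santin, and Wenzel (2025) gave upper bounds for the equivalent kernel interpolation problem.

A leading term cannot show that the variance is monotone or convex in $n$, because successive grids are not nested. Nor can it locate the optimal $n$ to bounded error. The goal of this paper is an expansion to all orders, which does both. To our knowledge, none was available for general $\nu$.

Section 2 sets out the model. Section 3 proves the expansion for one regressor (Theorem 1) and computes it through second order (Theorem 2). Sections 4 and 5 treat the three linear models of Natoli et al., giving the Matérn limits (Theorem 3), the covariance matrices (Theorem 4), and the optimal sample size (Theorem 5). Section 6 concludes.

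## 2. BACKGROUND

Let $h=1/(n-1)$ and $t_i=(i-1)h$. The model is

$$Y(t_i)=\sum_j\beta_jf_j(t_i)+\varepsilon(t_i),\qquad i=1,\dots,n. \tag{1}$$

The $f_j$ are finitely many linearly independent functions in $C^\infty[0,1]$, extended to smooth functions of compact support. We write $\hat y(\omega)=\int e^{-i\omega t}y(t)\,dt$. The errors are centered and stationary with known covariance $K$. We assume that $S=\hat K$ is even, positive, and smooth, and that for $\omega\ne0$

$$S(\omega)=c|\omega|^{-2\alpha}\sigma(\omega^{-2}),\qquad \sigma\in C^\infty[0,\infty),\quad \sigma(0)=1,\quad \alpha=\nu+\tfrac12>\tfrac12 . \tag{2}$$

This covers every positive rational spectral density. It also covers the unit-variance Matérn family

$$S(\omega)=s_0(1+\omega^2/\lambda^2)^{-\alpha},\qquad s_0=\frac{2\sqrt\pi\,\Gamma(\alpha)}{\lambda\Gamma(\nu)}, \tag{3}$$

in which $\nu=1/2$ is the OU process.

Let $\Sigma=(K(t_i-t_j))$ and $\boldsymbol f=(f(t_i))$. The information for a regressor $f$ is $I_n(f)=\boldsymbol f'\Sigma^{-1}\boldsymbol f$. Polarization gives the matrix $X'\Sigma^{-1}X$, whose inverse is the covariance of the generalized least squares estimator $\hat{\boldsymbol\beta}$.

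Definition – *Let $E=\{j+2\alpha k: j,k=0,1,2,\dots\}$. A family $y_h$ has a complete expansion if, for every $N$,*

$$y_h=y_0+\sum_{e\in E,\ 0<e\le N}h^eP_e(\log h)+O(h^N),$$

*where the $P_e$ are polynomials. We call $\alpha$ resonant if $2\alpha k$ is an odd integer for some integer $k\ge1$.*

Irrational and half-integer values of $\nu$ are not resonant.

We apply the definition to numbers, to elements of the space $\mathcal S$ of Schwartz functions on $[0,\infty)$, and to symbols. Put $\langle\omega\rangle=(1+\omega^2)^{1/2}$. The class $\mathcal A^d_\rho$ consists of the smooth $y$ with $|y^{(m)}(\omega)|\le C_m\langle\omega\rangle^{d-\rho m}$ for all $m\geq 0$. A *symbol* is a member of some $\mathcal A^d_{1/2}$. In an expansion in symbols, the coefficients are symbols and the remainder is $O(h^N)$ in $\mathcal A^{d}_{1/2}$ on $|\omega|\le1/h$, where $d$ may depend on $N$.

Two facts will be needed.

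**(F1)** The inverse Fourier transform maps $\mathcal A^d_{1/2}$ continuously into the Schwartz functions on $[1/2,\infty)$. This follows by integration by parts.

**(F2)** The Hilbert transform $\mathcal Hy(\omega)=\pi^{-1}\,\mathrm{p.v.}\!\int y(\xi)(\omega-\xi)^{-1}d\xi$ maps $\mathcal A_1^{-1}$ continuously into $\mathcal A_1^{-1/2}$. Indeed, $\mathcal H$ is an isometry of $L^2$ that commutes with $\partial$ and $\omega\partial$, and $y,y',\omega y'\in L^2$ imply $y=O(\langle\omega\rangle^{-1/2})$.

We use one letter for a Fourier multiplier and its operator, and call it *causal* if its kernel is supported in $[0,\infty)$. Put

$$L_0=\log\{\langle\omega\rangle^{2\alpha}S/c\},\qquad \varphi_0=\tfrac12\mathcal HL_0,\qquad D=c^{-1/2}(1+i\omega)^\alpha e^{-L_0/2+i\varphi_0}.$$

Since $L_0\in\mathcal A_1^{-2}$, the exponent is the transform of an integrable function on $[0,\infty)$. Thus $D$ and $1/D$ are causal, and $|D|^2=1/S$. The information from continuous observation is (Parzen 1961)

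$$I(f)=\min\{\|DF\|_{L^2}^2: F=f\text{ on }[0,1]\}.$$

It is positive unless $f$ vanishes on $[0,1]$. We write $I(f;\tau)$ for the corresponding quantity on $[\tau,1-\tau]$.

Let $\vartheta$ be the kernel of the unitary operator $\Theta=D/\bar D$. For $s\ge0$ define

$$(Hr)(s)=\int_0^\infty\vartheta(1+s+s')r(s')\,ds',\qquad u_+(s)=(Df)(1+s),\qquad u_-(s)=(\bar Df)(-s).$$

Reducing an interval to two half-lines through such a Hankel operator is an established device of prediction theory (Dym and McKean 1976; Inoue and Kasahara 2006). We use it in the following form.

**Lemma 1:** *We have $\|H\|<1$ on $L^2(0,\infty)$, and $I(f)$ is the minimum of*

$$Q(r_+,r_-)=\|Df\|^2+\sum_\pm\{(r_\pm,r_\pm)-2(u_\pm,r_\pm)\}+2(r_+,Hr_-). \tag{4}$$

*The minimizer lies in $\mathcal S^2$ and solves*

$$r_\pm+Hr_\mp=u_\pm. \tag{5}$$

*The information on $[\tau_-,1-\tau_+]$ is smooth near $\tau_\pm=0$, with partial derivatives $-r_\pm(0)^2$ there.*

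**Proof:** Put $R_+(t)=r_+(t-1)1_{t>1}$ and $R_-(t)=r_-(-t)1_{t<0}$. By causality, the admissible functions are exactly $F=f-D^{-1}R_+-\bar D^{-1}R_-$ with $r_\pm\in L^2$. Expanding the squared norm of $DF=Df-R_+-\Theta R_-$ gives (4).

The operator $H$ is a block of a unitary operator. By (F1) it is compact and maps $L^2$ into $\mathcal S$. If $\|H\|=1$, then $R_++\Theta R_-=0$ for a nonzero pair. This gives $D^{-1}R_+=-\bar D^{-1}R_-$, which is impossible because the supports are disjoint. Hence (5) is uniquely solvable in $\mathcal S^2$ for every right side in $\mathcal S^2$.

Moving the endpoints translates $u_\pm$ and $\vartheta$, so the minimum varies smoothly. Its derivative in $\tau_+$ is $2(r_+,(u_+-Hr_-)')=2(r_+,r_+')=-r_+(0)^2$. The other endpoint is symmetric. Q.E.D.

From now on $F$ and $r_\pm$ denote the minimizers, and $w=DF$. The formula $r_+=u_+-Hr_-$ extends $r_+$ smoothly to $(-1,\infty)$, and

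$$w(1+s)=0\quad(s>0),\qquad w(1+s)=r_+(s)\quad(-1<s<0). \tag{6}$$

The mirror statement holds for $\bar DF$ and $r_-$. In particular, $r_\pm(0)$ and $r_\pm'(0)$ do not depend on how $f$ was extended.

The *weight* $\mu=|D|^2F$ is the unique distribution in the Sobolev space of order $-\alpha$ that is supported in $[0,1]$ and satisfies $K*\mu=f$ there. It gives $I(f)=\mu(f)$.

## 3. SINGLE REGRESSOR MODEL

Two constants govern the first terms:

$$\kappa=\frac{\alpha-1}2+\frac1{2\pi}\int_0^\pi\frac{G_0(t)}{1-\cos t}\,dt,\qquad G_0(t)=\log\sum_{j\in\mathbb Z}\left|\frac{2\sin(t/2)}{t+2\pi j}\right|^{2\alpha}, \tag{7}$$

$$\Lambda=-\frac1\pi\int_0^\infty\log\sigma(\omega^{-2})\,d\omega .$$

The first integral converges because $G_0(t)=O(t^{\min(2,2\alpha)})$. For Matérn errors, $\Lambda=\alpha\lambda$. Throughout, $\eta$ is any number with $2<\eta<\min(3,2\alpha+1)$. In the proofs of this section we rescale so that $c=1$.

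*3.1 The Sampled Spectrum*

On the lattice $h\mathbb Z$, with inner product $h\sum yz$, the operator $y\mapsto h\sum_sK(\cdot-s)y(s)$ has multiplier

$$\Psi_h(\omega)=\sum_{j\in\mathbb Z}S(\omega+2\pi j/h).$$

Its leading behavior was studied by Brockwell, Ferrazzano, and Klüppelberg (2013), and Bejancu (2020) used its factorization for interpolation on half-lattices. We need that factorization to all orders in $h$. Set

$$L_h(\xi)=\log\Psi_h(\xi)+\alpha\log\frac{2\cosh h-2\cos h\xi}{h^2}.$$

Half of its periodic conjugate function is

$$\varphi_h(\omega)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_0^{\pi/h}L_h(\xi)\frac{h\sin h\omega}{\cos h\xi-\cos h\omega}\,d\xi. \tag{8}$$

Therefore

$$D_h=\{e^{h/2}(1-e^{-h(1+i\omega)})/h\}^\alpha e^{-L_h/2+i\varphi_h}$$

and $1/D_h$ are causal on the lattice, and $|D_h|^2=1/\Psi_h$. After a shift by half a step, with $z=h(1+i\omega)$,

$$\tilde D_h:=e^{ih\omega/2}D_h=(1+i\omega)^\alpha e^{i(1-\alpha)h\omega/2}\left\{\frac{\sinh(z/2)}{z/2}\right\}^\alpha e^{-L_h/2+i\varphi_h}. \tag{9}$$

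To describe $L_h$, let

$$\varrho(y)=\frac{2\cosh\sqrt y-2}{y},\qquad Z(t,y)=\sum_{j\ne0}|t+2\pi j|^{-2\alpha}\,\sigma\!\left(\frac{y}{(t+2\pi j)^2}\right).$$

Then

$$L_h(\xi)=\log\{S(\xi)+h^{2\alpha}Z(h\xi,h^2)\}+\alpha\log\{\varrho(h^2)+\xi^2\varrho(-h^2\xi^2)\}. \tag{10}$$

For $1\le\xi\le\pi/h$ this reads $L_h(\xi)=G(\xi^{-2},h\xi,(h\xi)^{2\alpha})$, where

$$G(x,t,y)=\log\{\sigma(x)+yZ(t,xt^2)\}+\alpha\log\{x\varrho(xt^2)+\varrho(-t^2)\}.$$

The function $G$ is smooth on $[0,1]\times[-\pi,\pi]\times[0,\pi^{2\alpha}]$ and even in $t$, and $G(0,t,t^{2\alpha})=G_0(t)$.

Let $E_0=\{2j+2\alpha k:j,k=0,1,\dots\}$. Apply Taylor's formula to (10) for bounded $\xi$, and to $G$ in $(t,y)$ otherwise. For every $N\ge0$ this gives

$$L_h=\sum_{e\in E_0,\ e<N}h^eL^{[e]}+O(h^N)\quad\text{in }\mathcal A_1^N\text{ on }|\xi|\le\pi/h, \tag{11}$$

with even $L^{[e]}\in\mathcal A_1^e$ and $L^{[0]}=L_0$. The derivative bounds hold because $\xi\partial_\xi$ acts as $-2x\partial_x+t\partial_t+2\alpha y\partial_y$, which preserves the order of a Taylor remainder.

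The next lemma is a case of the singular asymptotics method of Brüning and Seeley (1985). A finite part (f.p.) is the constant term of a truncated integral after divergent powers of the truncation point are dropped.

**Lemma 2:** *Let $m\ge0$ be an integer, and let $b$ be smooth and even on $[-\pi,\pi]$. To every order,*

$$\int_0^{\pi/h}L_h(\xi)\langle\xi\rangle^{-2m}b(h\xi)\,d\xi$$

*is a sum of inner terms in $h^e$, $e\in E_0$, and outer terms in $h^{2m-1},h^{2m+1},\dots$. A term in $h^e\log h$ can occur only if $e$ is of both kinds, which requires resonance and $e\ge3$. For other exponents, the inner terms come from expanding the integrand at fixed $\xi$ and taking finite parts over $(0,\infty)$. The outer terms come from expanding at fixed $t=h\xi$ and taking finite parts over $(0,\pi)$.*

**Proof:** On $[0,1]$, integrate the Taylor expansion termwise. On $[1,\pi/h]$ the integrand is $\xi^{-2m}$ times a smooth function of $(x,t,t^{2\alpha})$ that is even in its second argument, where $x=\xi^{-2}$.

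Fix a large integer $J$ and put $N=2J+2m-2$. Taylor's formula writes that function as a finite sum of terms of four kinds:

$$x^it^e,\qquad x^iF_i(t),\qquad t^e\tilde F_e(x),\qquad O(x^Jt^N).$$

Here $i<J$, $e\in E_0$, $e<N$, $F_i(t)=O(t^N)$, and $\tilde F_e(x)=O(x^J)$.

The first kind integrates exactly. Its lower limit gives an inner term and its upper limit gives an outer term, unless $e=2i+2m-1$, when it gives a logarithm. For the second kind, extending the integral down to $\xi=0$ costs $O(h^N)$ and leaves a multiple of $h^{2i+2m-1}$. For the third, extending it to $\xi=\infty$ costs $O(h^{N+1})$ and leaves a multiple of $h^e$. The fourth contributes $O(h^N)$. The coefficients add up to the stated finite parts. Q.E.D.

**Lemma 3:**

*(a) On $|\omega|\le\pi/h$, the family $D_h$ is bounded in $\mathcal A^\alpha_{1/2}$ and $D_h/\bar D_h$ is bounded in $\mathcal A^0_{1/2}$.*

*(b) The families $\tilde D_h$ and $\tilde\Theta_h=\tilde D_h/\overline{\tilde D_h}$ have complete expansions in symbols, with leading terms $D$ and $\Theta$. There are no logarithms unless $\alpha$ is resonant.*

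*(c) With $\tau=\kappa h-\Lambda h^2/12$ and $\delta=2c\,\zeta(2\alpha)(h/2\pi)^{2\alpha}$,*

$$\tilde D_h=De^{-i\omega\tau}(1-\delta g)+O(h^\eta). \tag{12}$$

*Here $g=0$ if $\alpha\ge3/2$, and otherwise*

$$g(\omega)=\frac1{2S(\omega)}-\frac i\pi\,\mathrm{f.p.}\!\int_0^\infty\frac{\omega\,d\xi}{S(\xi)(\omega^2-\xi^2)},$$

*with a principal value at $\xi=|\omega|$.*

**Proof:** Fix an even smooth $\chi$ equal to 1 on $[-2,2]$ and supported in $[-3,3]$.

(a) By (11) with $N=0$, the family $L_h'$ is bounded in $\mathcal A_1^{-1}$. Split it over one period as $\chi(h\xi)L_h'+(1-\chi(h\xi))L_h'$.

The second piece is $h$ times a periodic function of $h\xi$ with uniformly bounded derivatives. Its conjugate therefore has $m$th derivative $O(h^{m+1})$. The conjugate of the first piece is its Hilbert transform plus an integral against $h$ times a smooth function of $h(\omega-\xi)$. That integral has $m$th derivative $O(h^{m+1}\log(1/h))$.

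By (F2), $|\varphi_h^{(m)}|\le C_m\langle\omega\rangle^{1/2-m}$ for $m\ge1$. Hence $e^{is\varphi_h}$ is bounded in $\mathcal A^0_{1/2}$ for bounded real $s$, and (a) follows.

(b) The kernel in (8) equals $2\omega/(\omega^2-\xi^2)+hb(h\omega,h\xi)$. Here $b(\theta,t)$ is analytic for $|\theta|+|t|<2\pi$, odd in $\theta$, and even in $t$. A finite geometric series gives $2\pi\varphi_h=T_1+T_2+T_3$, where

$$T_1=-2\omega\sum_{m=1}^{J}\langle\omega\rangle^{2m-2}\int_0^{\pi/h}L_h\langle\xi\rangle^{-2m}d\xi,$$

$$T_2=\langle\omega\rangle^{2J}\,\mathrm{p.v.}\!\int_{-\pi/h}^{\pi/h}\frac{L_h\langle\xi\rangle^{-2J}}{\omega-\xi}\,d\xi,\qquad T_3=h\int_0^{\pi/h}L_h\,b(h\omega,h\xi)\,d\xi.$$

Lemma 2 expands $T_1$. It also expands $T_3$, after Taylor's formula in $h\omega$.

In $T_2$, inserting $\chi(h\xi)$ changes the $m$th derivative of the integral by $O(h^{2J+m})$ on $|\omega|\le1/h$. By (11) with $N=2J-1$,

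$$\langle\xi\rangle^{-2J}\Big\{\chi(h\xi)L_h-\sum_{e<N}h^eL^{[e]}\Big\}=O(h^N)\quad\text{in }\mathcal A_1^{-1}\text{ on }\mathbb R.$$

So (F2) expands $T_2$ termwise to that order. Since $J$ is arbitrary, $\varphi_h$ has a complete expansion, with leading term $\varphi_0$.

Let $y_h=-(L_h-L_0)/2+i(\varphi_h-\varphi_0)$. By (11) and the proof of (a), $e^{sy_h}$ is bounded in $\mathcal A^0_{1/2}$ for $0\le s\le1$. Taylor's formula with integral remainder therefore expands $e^{y_h}$. The other $h$-dependent factors of (9) are smooth functions of $(h,h\omega)$. This expands $\tilde D_h$, and the same argument applies to $\tilde\Theta_h$. Logarithms enter only through Lemma 2.

(c) By (b), it suffices to identify the coefficients at fixed $\omega\neq0$. The modulus in (12) follows from $\Psi_h=S+\delta+O(h^{2\alpha+2})$.

For the phase, take $J=2$. Note that $b_1(t):=\partial_\theta b(0,t)=2/t^2-1/(1-\cos t)$ and $b_1(0)=-1/6$. Up to $O(h^\eta)$, Lemma 2 gives

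$$T_1+T_2=\sum_{e\in E_0,\ e<3}h^e\,\mathrm{f.p.}\!\int_0^\infty\frac{2\omega L^{[e]}(\xi)}{\omega^2-\xi^2}\,d\xi-2h\omega\int_0^\pi\frac{G_0(t)}{t^2}\,dt,$$

$$T_3=h\omega\int_0^\pi G_0b_1\,dt-\frac{h^2\omega}6\int_0^\infty L_0\,d\xi.$$

By (10), the relevant terms of $L_h-L_0$ are $\alpha h^2(1-\xi^2)/12$ and $\delta/S$. The first has finite part zero. The second gives the imaginary part of $-\delta g$.

The explicit factors in (9) add the phase $(1-\alpha)h\omega/2+\alpha h^2\omega/12$. Finally, $\int_0^\infty L_0=\pi(\alpha-\Lambda)$. The terms linear in $\omega$ thus total $-\omega\tau$. Q.E.D.

*3.2 The Complete Expansion*

**Theorem 1:** *Under (2), for every $f\in C^\infty[0,1]$, the information $I_n(f)$ has a complete expansion with leading term $I(f)$. It contains no logarithms unless $\alpha$ is resonant.*

**Proof:** We work in three parts: an exact formula, the expansion of its data, and the expansion of its solution.

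By the Schur complement formula, $I_n(f)$ is the minimum of $\|D_hF\|^2$ over square-summable lattice functions $F$ that equal $f$ at $t_1,\dots,t_n$. Let $s_k=(k+\frac12)h$. The unobserved lattice points are $1+h/2+s_k$ and $-h/2-s_k$ for $k\ge0$.

The substitution in Lemma 1 now shows that $I_n(f)$ is the minimum of a discrete version $Q_h$ of (4). In it, integrals over $(0,\infty)$ become midpoint sums over the $s_k$, and the data become

$$\|D_hf\|^2,\qquad(\tilde D_hf)(1+s),\qquad(\overline{\tilde D_h}f)(-s),\qquad\frac1{2\pi}\int_{-\pi/h}^{\pi/h}\tilde\Theta_h(\omega)e^{i\omega(1+s+s')}d\omega .$$

Next, insert $\chi(3h\omega)$ in the Fourier integrals that define these data. For the first three, the change and the aliases of $\hat f$ are $O(h^N)$ for every $N$, because $\hat f$ is a Schwartz function.

For the fourth, the removed part is a Fourier coefficient of a smooth periodic function at the lattice point $t=1+h+s_k+s_l$. By Lemma 3(a), the $m$th derivative of that function is $O(h^{m/2})$. The removed part is therefore $O(h^{m/2-1}t^{-m})$ for every $m$, and it changes the operator by $O(h^N)$ in norm.

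By Lemma 3(b) and (F1), the modified constant term has a complete expansion, and so do the modified functions $u_{\pm,h}$ and $\vartheta_h(1+\cdot)$ in $\mathcal S$. Their leading terms are the data of (4). Up to the errors just described, the normal equations are

$$r_\pm(s)+h\sum_{l\ge0}\vartheta_h(1+s+s_l)\,r_\mp(s_l)=u_{\pm,h}(s),\qquad s=s_0,s_1,\dots \tag{13}$$

This is the midpoint rule for an integral equation with a smooth kernel, so the classical error expansion method applies (Baker 1977). Identify sequences with step functions. The operator given by the sum in (13) converges to $H$ in Hilbert-Schmidt norm. Since $\|H\|<1$, the system has a uniformly bounded inverse for small $h$. The neglected errors therefore change $I_n(f)$ by $O(h^N)$.

For $y\in\mathcal S$, the Euler-Maclaurin formula gives

$$h\sum_{k\ge0}y(s_k)\sim\int_0^\infty y+\frac{h^2}{24}y'(0)+\cdots, \tag{14}$$

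in even powers of $h$, with remainders controlled by seminorms of $y$. For fixed $r\in\mathcal S$, the sum in (13), viewed as a function of $s\ge0$, thus has a complete expansion in $\mathcal S$ with leading term $Hr$.

Substitute a formal series in $h^e(\log h)^j$ for $r_\pm$. The set $E$ is closed under addition and has finitely many elements below any bound. Each coefficient must therefore solve (5) with a right side in $\mathcal S^2$ determined by the data and by finitely many earlier coefficients. Lemma 1 solves these equations in turn.

A truncation of the series satisfies (13) up to $O(h^N)$. By the bound on the inverse, it is within $O(h^N)$ of the true solution in the lattice norm. Inserting it in $Q_h$ and applying (14) gives the expansion. No step creates a logarithm. Q.E.D.

*3.3 Terms through Second Order*

Let $\Phi$ be the autocorrelation of the weight $\mu$, that is, the inverse Fourier transform of $|\hat\mu|^2$.

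**Theorem 2:** *Under (2), for every $\eta<\min(3,2\alpha+1)$,*

$$I_n(f)=I(f;\kappa h)+\frac{h^2}{12}\sum_\pm r_\pm(0)\{\Lambda r_\pm(0)-r_\pm'(0)\}-2c\,\zeta(2\alpha)\Big(\frac h{2\pi}\Big)^{2\alpha}B+O(h^\eta). \tag{15}$$

*For $\alpha\ge3/2$ the term with $B$ is omitted. For $\alpha<3/2$ there is a constant $C$ such that $\Phi(t)=Ct^{1-2\alpha}+B+o(1)$ as $t\downarrow0$, and this defines $B$.*

The factor multiplying $B$ is the constant familiar from regular weight functions (Stein 1995). Here $B$ takes the place of $\int\mu^2$, which in general diverges.

**Proof:** Replacing $D$ by $De^{-i\omega\tau}$ in (4) gives the problem on $[\tau,1-\tau]$. By (12) and (14), the minimizer of that problem satisfies (13) up to $O(h^2+\delta)$. Evaluating $Q_h$ there gives $I_n(f)$ up to $O((h^2+\delta)^2)=O(h^\eta)$.

This value is $I(f;\tau)$ plus two corrections. In both we may set $\tau=0$, at a cost of $O(h^3+h\delta)$. By (14) and (5), the quadrature correction is

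$$\frac{h^2}{24}\sum_\pm(r_\pm^2-2u_\pm r_\pm+2r_\pm Hr_\mp)'(0)=-\frac{h^2}{12}\sum_\pm r_\pm(0)r_\pm'(0).$$

The factor $1-\delta g$ gives the correction $-\delta B^*$, where

$$B^*=\||D|^2f\|^2-2(gDf,R_+)-2(\bar g\bar Df,R_-)+2(R_+,(g-\bar g)\Theta R_-).$$

The last pairing is defined by (F1), since the supports are a unit distance apart. Lemma 1 also gives

$$I(f;\tau)=I(f;\kappa h)+\frac{\Lambda h^2}{12}\sum_\pm r_\pm(0)^2+O(h^3).$$

This proves (15) for $\alpha\ge 3/2$. For $\alpha<3/2$, it remains to show that $B^*$ is the constant term of $\Phi$.

Write $x=D\hat f$, $y=\hat R_+$, and $z=\Theta\hat R_-$, so that $\hat w=x-y-z$. Since $g+\bar g=|D|^2$, multiplying out gives

$$|\hat\mu|^2=2\operatorname{Re}\{g|x|^2-gx\bar y-\bar gx\bar z+(g-\bar g)z\bar y\}-2\operatorname{Re}(gy\overline{\hat w})-2\operatorname{Re}(\bar gz\overline{\hat w}).$$

The inverse transform of the first term is smooth near $t=0$, with value $B^*$ there. The other two terms are mirror images, so we treat the first of them.

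The function $y\overline{\hat w}$ is the transform of $\phi(t)=\int R_+(s)w(s-t)\,ds$. By (6), $\phi(t)=0$ for $t\le0$, while for $0<t<1$

$$\phi(t)=\int_0^tr_+(s)r_+(s-t)\,ds.$$

This last expression is smooth and odd in $t$. It therefore equals $r_+(0)^2t$ plus $t^3$ times a smooth function.

Now write $1/S=|\omega|^{2\alpha}+e_1(\omega)$. For $1<2\alpha<3$,

$$\mathrm{f.p.}\!\int_0^\infty\frac{\xi^{2\alpha}}{1-\xi^2}\,d\xi=-\frac\pi2\tan\pi\alpha,\qquad\text{so}\qquad g=\frac{(i\omega)^{2\alpha}}{2\cos\pi\alpha}+g_1 .$$

Here $g_1$ is the boundary value at $z=i\omega$ of $(z/\pi)\int_0^\infty e_1(\xi)(z^2+\xi^2)^{-1}d\xi$, which is analytic for $\operatorname{Re}z>0$. Thus $g_1$ is causal. Since $e_1=O(\langle\xi\rangle^{2\alpha-2})$ and $e_1'=O(\langle\xi\rangle^{2\alpha-3})$, we also have $g_1=O(\langle\omega\rangle^d)$ for some $d<1$.

By causality, $g\phi$ vanishes for $t<0$, and for small $t>0$ we may cut $\phi$ off smoothly before $t=1$. Then $\hat\phi=O(\langle\omega\rangle^{-2})$, so $g_1\phi$ is continuous and tends to 0 as $t\downarrow0$. The multiplier $(i\omega)^{2\alpha}$ is the Riemann-Liouville derivative. It sends $\phi$ to

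$$\frac{r_+(0)^2}{\Gamma(2-2\alpha)}\,t^{1-2\alpha}+O(t^{3-2\alpha}).$$

Neither part has a constant term. Hence $\Phi(t)=Ct^{1-2\alpha}+B^*+o(1)$. Q.E.D.

## 4. INTERCEPT ONLY and SLOPE ONLY MODELS

Let $f_0=1$ and $f_1=t-\frac12$, and write $M_{j,n}=I_n(f_j)$ and $M_j=I(f_j)$. Reflection about $1/2$ shows that $f_0$ and $f_1$ are orthogonal for both $I_n$ and $I$. The intercept only model, with regressor $1$, and the slope only model, with regressor $t$, therefore have

$$Var(\hat\beta_0)=\frac1{M_{0,n}}\qquad\text{and}\qquad Var(\hat\beta_1)=\frac1{M_{1,n}+M_{0,n}/4}, \tag{16}$$

respectively. Let $p$ and $q$ be the values of $r_+(0)$ for $f_0$ and $f_1$. By reflection, the values of $r_-(0)$ are $p$ and $-q$. Theorem 2 and Lemma 1 give

$$M_{0,n}=M_0-2\kappa p^2h+o(h),\qquad M_{1,n}=M_1-2\kappa q^2h+o(h). \tag{17}$$

We need to know when these terms vanish. The identity below is of a kind familiar from Krein's theory of strings (Dym and McKean 1976).

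**Lemma 4:** *We have $2pq=M_0>0$. Also, $\kappa=0$ if $\nu=1/2$ and $\kappa>0$ otherwise.*

**Proof:** By stationarity, the information for $f$ on $[\tau,1+\tau]$ is $I(f(\cdot+\tau))$. Take $f=f_0+f_1$ and differentiate at $\tau=0$. Lemma 1 gives $(p+q)^2-(p-q)^2=2M_0$.

Refining a grid cannot reduce information, so $M_{0,n}\le M_0$. Hence $\kappa\ge0$ for every $\alpha>1/2$, by (17). At $\alpha=1$ the sum in (7) equals 1, so $\kappa=0$. The logarithm of that sum is strictly convex in $\alpha$ by Hölder's inequality. So is $\kappa$, which therefore has no other zero. Q.E.D.

For Matérn errors, the limits and endpoint values can be evaluated for every $\nu$.

**Theorem 3:** *Under (3), for $t>0$,*

$$\vartheta(t)=-\frac{\sin\pi\alpha}\pi\int_\lambda^\infty\Big(\frac{y-\lambda}{y+\lambda}\Big)^\alpha e^{-yt}dy,$$

*and $\|H\|\le e^{-\lambda}|\sin\pi\alpha|$. Put $\ell=\frac12+\alpha/\lambda$, and define the geometrically convergent series of functions of $s$*

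$$d_0=\sum_{m\ge1}(-H)^m1,\qquad d_1=\sum_{m\ge1}H^m(\ell+s).$$

*Then*

$$s_0M_0=2\ell-2\int_0^\infty d_0\,ds,\qquad s_0M_1=\frac23\Big(\ell^3-\frac\alpha{\lambda^3}\Big)-2\int_0^\infty(\ell+s)\,d_1\,ds. \tag{18}$$

*The numbers $\sqrt{s_0}\,r_+(0)$ and $\sqrt{s_0}\,r_+'(0)$ are the value and derivative at $s=0$ of $1+d_0$ for $f_0$, and of $\ell+s+d_1$ for $f_1$.*

**Proof:** Rescale so that $s_0=1$ and $D=(1+i\omega/\lambda)^\alpha$. For $t>0$ the kernel of $D$ is

$$\frac{\lambda^{-\alpha}t^{-\alpha-1}e^{-\lambda t}}{\Gamma(-\alpha)}=-\frac{\sin\pi\alpha}\pi\int_\lambda^\infty(y/\lambda-1)^\alpha e^{-yt}dy.$$

The operator $1/\bar D$ averages to the right with a gamma density, so it multiplies $e^{-yt}$ by $(1+y/\lambda)^{-\alpha}$. This gives $\vartheta$.

It follows that $|\vartheta(t)|\le|\sin\pi\alpha|e^{-\lambda t}/(\pi t)$, and Hilbert's inequality bounds $\|H\|$. Moreover, $H$ sends polynomials and $L^2$ functions to smooth, exponentially decreasing functions. So the series converge and their sums decrease exponentially.

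Move the origin to the center of the interval, and use the polynomial $f_j$ itself as the extension. This is legitimate because $D^{\pm1}$ and their conjugates act on tempered distributions. We have $u_+=1$ for $j=0$ and $u_+=\ell+s$ for $j=1$. The pair $r_+=u_++d_j$, $r_-=(-1)^jr_+$ solves (5).

Define $F$ from this pair as in Lemma 1. Then $F=f_j$ on the interval, and $DF$ vanishes to its right. By symmetry, $\mu=|D|^2F$ is supported in the interval.

Let $z=i\omega$ and $W(z)=e^{z/2}(1+z/\lambda)^\alpha$, and let $\tilde r$ be the meromorphically continued Laplace transform of $r_+$. For $\omega\ne0$,

$$\hat\mu(\omega)=-W(-z)\tilde r(z)-(-1)^jW(z)\tilde r(-z). \tag{19}$$

The left side is continuous, and $\tilde r(i\omega)$ is square integrable on $|\omega|>1$. Hence $\mu$ has Sobolev order $-\alpha$ and is the weight. The endpoint values now follow from (6).

Finally, $M_0=\hat\mu(0)$ for $j=0$, and $\hat\mu=-M_1z+O(z^2)$ for $j=1$. Insert

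$$\log W(z)=\ell z-\frac{\alpha z^2}{2\lambda^2}+\frac{\alpha z^3}{3\lambda^3}+O(z^4)$$

into (19), with $\tilde r=z^{-1}+\tilde d_0$ or $\tilde r=z^{-2}+\ell z^{-1}+\tilde d_1$. This gives (18). Q.E.D.

These formulas supply every term of (15). Equation (19) determines $B$. By scaling, $I(f_j;\tau)$ equals $(1-2\tau)^{2j}M_j$ with $\lambda$ replaced by $\lambda(1-2\tau)$.

When $\nu$ is a half-integer, $H=0$. For $\nu=3/2,5/2,\dots$ and $\tau=\kappa h-\alpha\lambda h^2/12$, we obtain

$$s_0M_{0,n}=2(\ell-\tau)+O(h^3),\qquad s_0M_{1,n}=\frac23\Big\{(\ell-\tau)^3-\frac\alpha{\lambda^3}\Big\}-\frac{\ell h^2}6+O(h^3). \tag{20}$$

For $\nu=3/2$, (7) gives $\kappa=1/(2\sqrt3)$. Table 1 shows that (20) is accurate even for five observations.

**Table 1.** Information for $\nu=3/2$, $\lambda=1$, and $n=5$.

| Quantity | Limit | Formula (20) | Exact |
|---|---|---|---|
| $M_{0,n}$ | 1.250 | 1.219 | 1.219 |
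| $M_{1,n}$ | 2.271 | 2.076 | 2.073 |

## 5. INTERCEPT and SLOPE MODEL

*5.1 Variances and Covariance*

When both coefficients of $\beta_0+\beta_1t$ are unknown, the orthogonality of $f_0$ and $f_1$ gives

$$Var(\hat\beta_0)=\frac1{M_{0,n}}+\frac1{4M_{1,n}},\qquad Var(\hat\beta_1)=\frac1{M_{1,n}},\qquad Cov(\hat\beta_0,\hat\beta_1)=-\frac1{2M_{1,n}}. \tag{21}$$

The expansion carries over to these quantities and to any number of regressors.

**Theorem 4:** *In model (1) under (2), the matrix $Var(\hat{\boldsymbol\beta})$ has a complete expansion. Its leading term is the positive definite continuous-time covariance matrix. There are no logarithms unless $\alpha$ is resonant, and (15) determines all terms with exponent below $\min(3,2\alpha+1)$.*

**Proof:** Polarization of Theorems 1 and 2 expands $X'\Sigma^{-1}X$. Its limit is positive definite because the regressors are linearly independent on $[0,1]$. Since $E$ is closed under addition, the Neumann series expands the inverse. Q.E.D.

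For OU errors, (18) gives $M_0=1+\lambda/2$ and $M_1=(\lambda^2+6\lambda+12)/(24\lambda)$. The leading terms of (16) and (21) are then Theorems 1–4 of Natoli et al. (2024). With $T=\tanh(\lambda h/2)$, their exact variances are equivalent to

$$M_{0,n}=1+\frac Th,\qquad M_{1,n}=\frac14+\frac T{12h}+\frac h{12}\Big(\frac3T-T\Big).$$

Consequently, in agreement with (15),

$$M_{0,n}=M_0-\frac{\lambda^3h^2}{24}+O(h^4),\qquad M_{1,n}=M_1-\frac{\lambda^3h^2}{288}+O(h^4). \tag{22}$$

*5.2 Optimal Sample Size*

Let $v_n$ be any of the four variances in (16) and (21), and let $\Delta v_n=v_{n+1}-v_n$. Let $\psi(m)$ be the sum of the terms of its expansion with exponent at most 2, evaluated at $h=1/m$. Theorem 2 gives $\psi$ explicitly. Suppose each observation costs $\gamma>0$, measured in units of variance.

**Theorem 5:** *Suppose that the errors are Matérn with any $\nu>0$, or satisfy (2) with $\nu\ne1/2$.*

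*(a) For each $k\ge1$, $(-1)^k\Delta^kv_n>0$ for all sufficiently large $n$. In particular, $v_n$ is eventually strictly decreasing and strictly convex.*

*(b) Let $m_\gamma$ be the largest root of $-\psi'(m)=\gamma$. As $\gamma\to0$, every $n_\gamma\ge 2$ that minimizes $v_n+\gamma n$ satisfies*

$$|n_\gamma-1-m_\gamma|\le\tfrac12+o(1).$$

**Proof:** Put $m=n-1$. By (17), Lemma 4, and (22), $v_n-v_\infty\sim am^{-e}$ with $a>0$. Here $e=2$ for OU errors and $e=1$ otherwise.

(a) Expand $v_n$ with remainder $O(m^{-k-3})$. The $k$th difference of the remainder has the same bound. The term $am^{-e}$ contributes

$$(-1)^ka\,e(e+1)\cdots(e+k-1)\,m^{-e-k}(1+o(1)).$$

By the mean value theorem, each later term contributes $o(m^{-e-k})$. This proves (a).

(b) Every grid has arbitrarily fine refinements, so $v_n>v_\infty$ for every $n$. It follows that $n_\gamma\to\infty$.

All terms omitted from $\psi$ have exponent greater than $e+1$; for OU errors this is (22). Differencing as in (a) therefore gives

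$$v_n-v_{n+1}=-\psi'(m+\tfrac12)+o(m^{-e-2}).$$

Since $\psi''(m)\sim ae(e+1)m^{-e-2}$, the right side equals $-\psi'(m+\frac12+o(1))$, and $-\psi'$ is eventually decreasing. A minimizer satisfies $v_n-v_{n+1}\le\gamma\le v_{n-1}-v_n$. Hence $m-\frac12-o(1)\le m_\gamma\le m+\frac12+o(1)$. Q.E.D.

For $\nu>1/2$ we have $\psi(m)=v_\infty+a_1/m+a_2/m^2$, so $m_\gamma=\sqrt{a_1/\gamma}+a_2/a_1+o(1)$. For $\nu<1/2$ the term in $m^{-(2\nu+1)}$ also enters. In the intercept only model with Matérn errors, for example,

$$m_\gamma=\frac{\lambda}{\{3\gamma(\lambda+2)^2\}^{1/3}}\qquad(\nu=\tfrac12),$$

$$m_\gamma=\frac2{\lambda+4}\Big(\frac\lambda{\sqrt3\,\gamma}\Big)^{1/2}-\frac{\lambda(\lambda+3)}{\sqrt3\,(\lambda+4)}+o(1)\qquad(\nu=\tfrac32).$$

## 6. CONCLUSION

The limiting variances of Natoli et al. (2024) are the constant terms, at $\nu=1/2$, of an expansion that holds to every order for every Matérn smoothness and all smooth regressors. Through second order, sampling acts in three ways. It shortens the window by $\kappa h$ at each end, it adds an endpoint correction of order $h^2$, and it adds an aliasing term of order $h^{2\nu+1}$. The last two exchange rank at the OU process.

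For a line, the expansion proves that returns eventually diminish and determines the optimal sample size up to rounding. Some restriction on $n$ is needed for the first statement, because by symmetry the slope variance in (21) is the same at $n=2$ and $n=3$.

The results assume equal spacing and a known covariance, and we do not claim that the asymptotic series converge. Explicit thresholds in Theorem 5(a) and the effect of estimating $\lambda$ are not treated here.
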